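# Planar Steps for Convex–Concave Functions with Unknown Splitting: A Nearly Optimal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods for symmetric indefinite systems find a stationary point of a quadratic function without being told where it is convex and where it is concave. We prove that their worst-case rate extends, up to logarithmic factors, to every function that has an L-Lipschitz gradient and is convex–concave with respect to an unknown orthogonal splitting. If a stationary point lies within distance R of the starting point, a deterministic algorithm reduces the gradient norm to ε with O((LR/ε) polylog(LR/ε)) gradient evaluations, in any dimension. No strong convexity, nonsingularity, or second derivatives are required. The order LR/ε is necessary already for quadratic functions. The result concerns oracle complexity in exact arithmetic: the power of the logarithm is very large, and the algorithm stores a whole trajectory.

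**Key Words.** Planar conjugate gradient method, indefinite problems, saddle points, unknown splitting, oracle complexity.

## 1. Introduction

The planar conjugate gradient algorithm of Fasano (Refs. 1–2), like its predecessors (Refs. 3–4), solves

$$Hd+g=0 \tag{1}$$

for a symmetric, indefinite, nonsingular matrix $H$. It needs no knowledge of the positive and negative eigenspaces of $H$. The same is true of the minimum residual method (Ref. 5). If $\|H\|\le L$ and (1) has a solution of norm at most $R$, that method reaches residual $\varepsilon$ in $O(LR/\varepsilon)$ products, even for singular $H$. This order is optimal (Ref. 6).

In Ref. 2, the planar method is applied to nonlinear functions through the Newton equation, under uniform nonsingularity of the Hessian, and no global rate is given. For convex functions, by contrast, the worst-case rate of conjugate gradients is attained far beyond the quadratic case (Ref. 7). We ask whether the same holds in the indefinite case, for the following class.

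**Assumption A.** The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient. There is an orthogonal splitting $\mathbb R^n=V_+\oplus V_-$ such that $f$ is convex on every translate of $V_+$ and concave on every translate of $V_-$.

Every quadratic function with $\|H\|\le L$ satisfies Assumption A. Let $J$ equal $I$ on $V_+$ and $-I$ on $V_-$. An algorithm may evaluate $\nabla f$, but it has no access to $J$.

When $J$ is known, the operator $J\nabla f$ is monotone, and anchored methods attain the order $LR/\varepsilon$ (Ref. 8, up to a logarithm, and Ref. 9). Without $J$, the published guarantees known to us require nondegeneracy:

- Oren's planar quasi-Newton method terminates on nonsingular quadratics (Ref. 10).
- Li and Fukushima prove convergence for uniformly nonsingular symmetric Jacobians (Ref. 11).
- Descent on $\|\nabla f\|^2$ converges linearly under nondegeneracy and a Lipschitz Hessian (Ref. 12).
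- Closest to our work, Su, Zhang, and Zhao (Ref. 13) obtain a dimension-free first-order bound under uniform nondegeneracy, without a modulus of continuity for the Hessian.

Under Assumption A alone, $\|\nabla f\|$ can be a positive constant on an open set. Moreover, the usual regularization, which adds a multiple of $x^TJx$, is unavailable. Nevertheless, we prove that

$$O\big((LR/\varepsilon)\log^{C}(3LR/\varepsilon)\big) \tag{2}$$

gradient evaluations suffice to obtain $\|\nabla f(x)\|\le\varepsilon$, whenever a stationary point lies within distance $R$ of the starting point.

The proof has two parts. The first is an implicit step of Levenberg–Marquardt type (Ref. 14), built from pairs of nearby gradients as in the dimer method (Ref. 15). When this step fails, it reveals enough about $J$ to make progress in another way. The second part makes the step computable by applying it to a whole trajectory, in the spirit of waveform relaxation (Ref. 16), with a discrete fractional integral (Ref. 17) as preconditioner.

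Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, also on product spaces. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences. All exponents $O(1)$ are absolute. For a sequence $u_k$, we write $\bar u_k=(u_k+u_{k+1})/2$ and $\Delta u_k=u_{k+1}-u_k$.

Section 2 analyzes the implicit step, and Section 3 shows how to compute it. Section 4 gives the algorithm and proves (2). Conclusions are drawn in Section 5.

## 2. Planar Step for Nonquadratic Functions

In this section, $m\ge2$, and $\varphi$ satisfies Assumption A on a Euclidean space $\mathcal E$, with reflection $J$ and Lipschitz constant at most $e^m$. We put $F=\nabla\varphi$. We are also given a linear operator $K$ on $\mathcal E$, not necessarily symmetric, such that

$$\langle Kv,v\rangle\ge\|v\|^2\ \text{ for all } v,\qquad \|K\|\le m. \tag{3}$$

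Let $\mathcal G=\{(x,F(x)):x\in\mathcal E\}$. For pairs $X=(x,p)$ and $X'=(x',p')$, define

$$Q(X)=\langle p,Jx\rangle,\quad B(X,X')=\langle p,Jx'\rangle+\langle p',Jx\rangle,\quad \omega(X,X')=\langle p,x'\rangle-\langle p',x\rangle .$$

Then $Q(X+X')=Q(X)+B(X,X')+Q(X')$ and $|Q(X)|\le\|X\|^2/2$. Both $|B(X,X')|$ and $|\omega(X,X')|$ are at most $\|X\|\|X'\|$. The forms $Q$ and $B$ appear only in the analysis.

**Lemma 2.1.** For all $u,v\in\mathcal E$,

$$\big|\varphi(u)-\varphi(v)-\tfrac12\langle F(u)+F(v),u-v\rangle\big|\le\tfrac12\langle F(u)-F(v),J(u-v)\rangle. \tag{4}$$

In particular, $Q\ge0$ on differences of points of $\mathcal G$. If $X+W$, $X-W$, and $U$ belong to $\mathcal G$, then

$$Q(W)\ge0,\qquad Q(X-U)+Q(W)\ge0, \tag{5a}$$

$$|\omega(X-U,W)|\le Q(X-U)+3Q(W). \tag{5b}$$

**Proof.** Let $P_\pm=(I\pm J)/2$ and $z=P_+v+P_-u$. Convexity and concavity give

$$\varphi(u)-\varphi(z)\le\langle F(u),P_+(u-v)\rangle,\qquad \varphi(z)-\varphi(v)\le\langle F(v),P_-(u-v)\rangle .$$

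Adding these, and then exchanging $u$ and $v$, proves (4). The inequalities (5a) follow from $Q(2W)\ge0$ and $Q(X\pm W-U)\ge0$.

Finally, apply (4) along the three sides of the triangle $U$, $X+W$, $X-W$. The function values cancel, and the trapezoidal terms add up to $\pm\omega(X-U,W)$. The right-hand sides add up to $Q(X-U)+3Q(W)$. □

### 2.1. Replacing the Symmetry of the Hessian

A planar step for (1) relies on the identity $\langle Hd,y\rangle=\langle Hy,d\rangle$. We construct combinations of gradients that satisfy it approximately.

Given $0<\theta\le1/2$, set

$$M=M(\theta)=2+\big\lceil2\theta^{-4}\big(m+2\log(1/\theta)\big)\big\rceil,\qquad \chi=\frac{M-1}{M-2},$$

$$w_k=\frac1{\theta\,2^{M-2}}\binom{M-2}{k-1},\qquad \nu_k=\frac{M-2k}{M-2}\qquad(0\le k\le M),$$

$$\rho_k=\frac{M-1-2k}{M-1}\qquad(0\le k<M).$$

Thus $w_0=w_M=0$, $\theta\sum w_k=1$, and $\sum w_k\nu_k=0$. Pascal's rule gives

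$$w_k=(1-\rho_k)\bar w_k,\qquad w_{k+1}=(1+\rho_k)\bar w_k. \tag{6}$$

We also have $\rho_{k-1}+\rho_k=2\nu_k/\chi$ and $\bar\nu_k=\chi\rho_k$.

Put

$$t_k=\theta\sum_{i<k}\bar w_i,\qquad \sigma_k=\theta\sum_{i<k}\rho_i\bar w_i=\theta w_k/2 .$$

These satisfy

$$\sigma_k\le\min\{t_k,1-t_k\},\qquad t_k(1-t_k)\le M\sigma_k. \tag{7}$$

Indeed, for $k\le M/2$ we have $\sigma_k\le t_k\le k\theta w_k$ and $t_k\le 1/2$. The other indices follow from the symmetry $k\mapsto M-k$.

Let $A=(a,F(a))\in\mathcal G$, and let $d=(d_1,d_2)$ and $y=(y_1,y_2)$ belong to $\mathcal E^2$. Define

$$x_k=a+t_kd_1+\sigma_kd_2,\qquad z_k=w_k(y_1+\nu_ky_2),$$

$$S_k=\tfrac12\big[F(x_k+z_k)+F(x_k-z_k)\big],\qquad D_k=\tfrac12\big[F(x_k+z_k)-F(x_k-z_k)\big].$$

With $X_k=(x_k,S_k)$ and $W_k=(z_k,D_k)$, we have $X_k\pm W_k\in\mathcal G$. The chain starts at $X_0=A$ and ends at

$$A'=X_M=(a+d_1,F(a+d_1))\in\mathcal G .$$

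Its outputs are $p=(p_1,p_2)$ and $q=(q_1,q_2)$, where

$$p_1=\sum_{k=0}^{M-1}\Delta S_k,\quad p_2=\sum_{k=0}^{M-1}\rho_k\Delta S_k,\quad q_1=\theta\sum_{k=0}^{M-1}\bar D_k,\quad q_2=\theta\sum_{k=0}^{M-1}\rho_k\bar D_k. \tag{8}$$

Thus $A'-A=(d_1,p_1)$. For a quadratic function, $p_1=Hd_1$ and $q_1=Hy_1$. Rearranging the sums gives

$$q_1=\theta\sum_{k=1}^{M-1}D_k,\qquad \chi q_2=\theta\sum_{k=1}^{M-1}\nu_kD_k,\qquad \frac{p_1+p_2}2=\frac1{M-1}\sum_{k=1}^{M-1}\big(S_k-F(a)\big). \tag{9}$$

We shall also use the mean displacement

$$V=\frac1{M-1}\sum_{k=1}^{M-1}(X_k-A),\qquad\text{which satisfies}\quad \|V\|\le2(\|d\|+\|p\|). \tag{10}$$

**Lemma 2.2.** Let $\Omega=\|p\|\|d\|+\|q\|\|y\|$. Then

$$\langle q_1,Jy_1\rangle+\chi\langle q_2,Jy_2\rangle\ge0, \tag{11}$$

$$|\langle p,y\rangle-\langle q,d\rangle|\le C\theta\,(\Omega+\|y\|^2). \tag{12}$$

Moreover, for every $U\in\mathcal G$,

$$\omega\big(A-U,(y_1,q_1)\big)\le\theta(M-1)\big[Q(A-U)+B(A-U,V)\big]+CM^2\Omega. \tag{13}$$

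**Proof.** For $0<k<M$, put $j_k=\langle D_k,J(y_1+\nu_ky_2)\rangle$. Then $Q(W_k)=w_kj_k$, so $j_k\ge0$. By (9), the left-hand side of (11) equals $\theta\sum j_k$. This proves (11), together with

$$\theta\sum j_k\le2\Omega. \tag{14}$$

*Proof of (12).* Let $\Phi_k=[\varphi(x_k+z_k)-\varphi(x_k-z_k)]/2$. Apply (4) across the $k$th pair, and then along the two segments joining consecutive pairs. This gives

$$\Phi_k=\langle S_k,z_k\rangle+e_k,\qquad |e_k|\le Q(W_k),$$

$$\Delta\Phi_k=\langle\bar D_k,\Delta x_k\rangle+\langle\bar S_k,\Delta z_k\rangle+e_k',\qquad |e'_k|\le\tfrac12\big[Q(\Delta X_k)+Q(\Delta W_k)\big].$$

Consequently,

$$\langle\Delta S_k,\bar z_k\rangle-\langle\bar D_k,\Delta x_k\rangle=e_k'-\Delta e_k .$$

From the definitions and (6),

$$\frac{\bar z_k}{\bar w_k}=y_1+\rho_ky_2,\qquad \frac{\Delta x_k}{\bar w_k}=\theta(d_1+\rho_kd_2),\qquad \frac{\Delta z_k}{\bar w_k}=2\rho_ky_1+\Big(2\chi\rho_k^2-\frac2{M-2}\Big)y_2 .$$

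Divide the preceding identity by $\bar w_k$ and sum over $k$. Since $e_0=e_M=0$, we obtain

$$\langle p,y\rangle-\langle q,d\rangle=\sum_{k=0}^{M-1}\frac{e'_k}{\bar w_k}+\sum_{k=1}^{M-1}e_k\Big(\frac1{\bar w_k}-\frac1{\bar w_{k-1}}\Big). \tag{15}$$

For the first sum, we have the exact relations

$$\sum\frac{Q(\Delta X_k)}{\bar w_k}=\theta\big[\langle p_1,Jd_1\rangle+\langle p_2,Jd_2\rangle\big],$$

$$\sum\frac{Q(\Delta W_k)}{\bar w_k}=\frac4{M-1}\sum\langle D_k,J(y_1+2\nu_ky_2)\rangle=\frac{4\big[\langle q_1,Jy_1\rangle+2\chi\langle q_2,Jy_2\rangle\big]}{\theta(M-1)} .$$

The second uses summation by parts and (9). As $M-1\ge\theta^{-2}$, the first sum in (15) is at most $C\theta\Omega$ in absolute value.

By (6), the second sum in (15) is at most $2\sum|\nu_k|j_k$ in absolute value. The indices with $|\nu_k|\le\theta^2$ contribute at most $4\theta\Omega$, by (14).

For the other indices, use $j_k\le2e^mw_k\|y\|^2$. Under the probabilities $\theta w_k$, the number $\nu_k$ is distributed as the mean of $M-2$ independent random signs. Hoeffding's inequality gives

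$$\sum_{|\nu_k|>\theta^2}\theta w_k\le2e^{-(M-2)\theta^4/2}\le2\theta^2e^{-m}.$$

These indices therefore contribute at most $8\theta\|y\|^2$, and (12) follows.

*Proof of (13).* Apply (5b) to $X_k,W_k$, once with $U$ and once with $A$. Expanding $Q(X_k-U)$ about $A$, we get

$$\omega(A-U,W_k)\le Q(A-U)+B(A-U,X_k-A)+2Q(X_k-A)+6Q(W_k).$$

Multiply by $\theta$ and sum over $0<k<M$. We have $\theta\sum W_k=(y_1,q_1)$. Also, $\sum Q(W_k)\le2\Omega/\theta^2\le2M\Omega$, by (14). It remains to prove

$$\sum Q(X_k-A)\le CM^2\Omega. \tag{16}$$

Let $\pi_k(u)=\langle S_k-F(a),Ju\rangle$. Inequality (5a), applied with $A$ and with $A'$, gives

$$\pi_k(x_k-a)\ge-w_kj_k,\qquad \pi_k(x_k-a-d_1)\ge-w_kj_k-2(1-t_k)\|p\|\|d\|.$$

By (7), the vector $\sigma_k(d_2\pm d_1)$ is a convex combination of these two arguments, with weight $t_k\mp\sigma_k\le2t_k$ on the second. Using (7) again,

$$\pi_k(d_2\pm d_1)\ge-2j_k/\theta-4M\Omega .$$

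On the other hand, (9) gives $\sum\pi_k(d_2\pm d_1)\le M\Omega$. These bounds and (14) imply

$$\sum|\pi_k(d_2\pm d_1)|\le CM^2\Omega .$$

Now $x_k-a$ is a linear combination of $d_2+d_1$ and $d_2-d_1$ with coefficients in $[-1,1]$. Since $Q(X_k-A)=\pi_k(x_k-a)$, we obtain (16). □

### 2.2. Using the Planar Step for Approaching a Target

Let $A\in\mathcal G$, and let $Z\ne A$ be any pair, called the target. Given $s>0$, put $b=(b_x,b_p)=s(A-Z)$. A *planar step* with parameters $(\theta,s)$ consists of finding $d,y$ such that

$$d=-K\big(q+(b_x,0)\big)+r',\qquad y=Kp+(b_p,0)+r'',\qquad \|(r',r'')\|\le\theta\|b\|. \tag{17}$$

Here $p,q$ depend on $d,y$ through (8), and $K$ acts on each component. The results of this section hold for any solution of (17). Section 3 constructs one in the case we need.

The step is *successful* if

$$\|A'-Z\|^2\le(1-\theta s)\|A-Z\|^2 .$$

**Lemma 2.3.** Let $\theta\le cm^{-4}$ and $s\le1/(4m^2)$. Every solution of (17) satisfies $\|(d,y)\|\le Cm^2\|b\|$. If the step is unsuccessful, then

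$$\|d\|+\|p\|+\|y-(b_p,0)\|+\|q+(b_x,0)\|\le Cm^2\sqrt\theta\,\|b\|, \tag{18}$$

$$Q(A-Z)\le Cm^2\sqrt\theta\,\|A-Z\|^2. \tag{19}$$

**Proof.** Put $v=q+(b_x,0)$, $\tau=\|(v,p)\|$, and $\Gamma=A'-A$. By (3) and (17),

$$\langle p,y\rangle-\langle q,d\rangle\ge\tau^2+\langle b,\Gamma\rangle-\theta\tau\|b\|,\qquad \|\Gamma\|\le m\tau+\theta\|b\|.$$

Each of $d,y,p,q$ has norm at most $m\tau+2\|b\|$. Hence (12) and the bound on $\theta$ give

$$\langle b,\Gamma\rangle\le-\tau^2/2+C\theta m^2\|b\|^2 .$$

By the Cauchy–Schwarz inequality, $\tau\le Cm\|b\|$. This proves the first claim.

Since $s\le1/(4m^2)$,

$$s\big(\|A'-Z\|^2-\|A-Z\|^2\big)=2\langle b,\Gamma\rangle+s\|\Gamma\|^2\le-\tau^2/2+C\theta m^2\|b\|^2 .$$

For an unsuccessful step, the left-hand side exceeds $-\theta\|b\|^2$. Thus $\tau\le Cm\sqrt\theta\|b\|$, which gives (18). Substituting (18) in (11) gives $Q(b)\le Cm^2\sqrt\theta\|b\|^2$, which is (19). □

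We combine planar steps into the two procedures of Table 1. The parameters of IMPROVE are chosen in the following order:

$$\theta_0=cm^{-4},\quad M_0=M(\theta_0),\quad s_0=cM_0^{-2},\quad \gamma=s_0/(8M_0),\quad \delta_0=c\gamma^2 .$$

Each of them, and its reciprocal, is at most $m^{O(1)}$.

**Table 1.** Procedures for moving a point $A\in\mathcal G$ toward a target $Z$.

---

DESCEND$(A,Z,\delta)$, for $0<\delta\le1/2$.

- (a) Set $X=A$, $\theta=c\delta^2m^{-4}$, $s=1/(4m^2)$.
- (b) If $\|X-Z\|^2\le\delta\|A-Z\|^2$, return $X$.
- (c) Take a planar step from $X$ with target $Z$. If it is unsuccessful, return $X$. Otherwise, replace $X$ by the new point and go to (b).

IMPROVE$(A,Z)$.

- (a) Set $A_1=$ DESCEND$(A,Z,\delta_0)$. If $\|A_1-Z\|\le\|A-Z\|/2$, return $A_1$.
- (b) Take a planar step from $A_1$ with target $Z$ and parameters $(\theta_0,s_0)$. If it is successful, return the new point.
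- (c) With $V$ given by (10) for that step, set $Z'=(A_1+Z)/2-\gamma V/32$. Return DESCEND$(A_1,Z',\delta_0)$.

---

DESCEND stops after $(m/\delta)^{O(1)}$ planar steps. By (19), its output $X\in\mathcal G$ satisfies

$$\|X-Z\|\le\|A-Z\|,\qquad Q(X-Z)\le\delta\|A-Z\|^2. \tag{20}$$

This output may still be far from $Z$, even when $Z$ is close to $\mathcal G$. The next theorem shows that IMPROVE makes progress in that case too.

**Theorem 2.1.** Suppose that $A\neq Z$ and that some $U\in\mathcal G$ satisfies $\|U-Z\|\le\delta_0\|A-Z\|$. Then IMPROVE uses $m^{O(1)}$ planar steps and returns $X\in\mathcal G$ with

$$\|X-Z\|^2\le(1-m^{-C})\|A-Z\|^2 .$$

**Proof.** Only a return at (c) needs an argument. We measure points from $Z$, in units of $\|A_1-Z\|$, and write $A$ for $A_1$. All the inequalities used below are homogeneous. Thus

$$\|A\|=1,\qquad \|U\|\le2\delta_0,\qquad Q(A)\le4\delta_0 .$$

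The step in (b) is unsuccessful. By (18) and the choice of $\theta_0$,

$$\|(y_1,q_1)-(b_p,-b_x)\|\le s_0/10,\qquad \|V\|\le1,\qquad \Omega\le2s_0^2 .$$

Since $\omega(A,(b_p,-b_x))=\langle A,b\rangle=s_0$, the left-hand side of (13) is at least $s_0/2$. Its last term is at most $s_0/4$, by the choice of $s_0$. Therefore,

$$Q(A-U)+B(A-U,V)\ge s_0/(4M_0)=2\gamma .$$

It follows that

$$B(A,V)\ge2\gamma-C\delta_0\ge\gamma. \tag{21}$$

This is the information on $J$ supplied by the failed step.

Put $\beta=\gamma/16$ and $Y=A+\beta V$, so that $Z'=A-Y/2$. Write the output as $X=A+\Gamma$. By (20),

$$\|\Gamma+Y/2\|\le\|Y\|/2,\qquad Q(\Gamma+Y/2)\le\delta_0. \tag{22}$$

The first inequality gives $\|\Gamma\|\le2$ and $\|\Gamma\|^2+\langle Y,\Gamma\rangle\le0$. Hence

$$\|X\|^2\le1-\|\Gamma\|^2+2\beta\|\Gamma\|. \tag{23}$$

To bound $\|\Gamma\|$ from below, we expand

$$Q(\Gamma+Y/2)=\tfrac12Q(\Gamma)+\tfrac12Q(X)-\tfrac14Q(A)+\tfrac\beta2B(V,\Gamma)+\tfrac\beta4B(A,V)+\tfrac{\beta^2}4Q(V).$$

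Lemma 2.1 gives $Q(\Gamma)\ge0$ and $Q(X-U)\ge0$. Since $\|X\|\le3$, the latter implies $Q(X)\ge-C\delta_0$. Using (21) and (22), we find

$$\delta_0\ge-C\delta_0-\beta\|\Gamma\|/2+\beta\gamma/4-\beta^2/8 .$$

As $\delta_0=c\gamma^2$, this yields $\|\Gamma\|\ge\gamma/4$. Now (23) gives $\|X\|^2\le1-\gamma^2/32$. □

## 3. Computing the Planar Step on a Trajectory

The system (17) is nonlinear, and in general it is not a contraction. We now choose $\varphi$ and $K$ so that it can be solved by forward substitution. From here on, $f$ satisfies Assumption A with $L=1$.

Let $\mathbf 1\in\mathbb R^T$ be the vector of ones, and let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/T$.

**Lemma 3.1.** Let $T\ge2$, $\ell\ge\max\{2,\log T\}$, and $0<h\le1$. One can construct a unit lower triangular matrix $K_0$ and a symmetric positive definite matrix $G$, both of order $T$, with these properties:

(i) $K=hG^{-1/2}K_0G^{-1/2}$ satisfies (3) with $m=104\ell^2$;

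(ii) $\|G\|\le hT$, and the condition number of $G$ is at most $2e\ell T$;

(iii) $G\mathbf 1=\lambda\mathbf 1$, where $hT/(884\ell^2)\le\lambda\le hT$.

**Proof.** Put $\alpha=1-1/T$ and

$$k(\zeta)=(1-\alpha\zeta)^{-(1-1/\ell)}=\sum_{j\ge0}k_j\zeta^j .$$

Then $k_0=1$ and $0\le k_j\le1$. Let $(K_0)_{ij}=k_{i-j}$ for $i\ge j$, and let $G_0$ be the symmetric part of $K_0$.

On the unit circle, $|\arg k|\le(1-1/\ell)\pi/2$ and $|1-\alpha\zeta|\ge1/T$. Therefore,

$$\operatorname{Re}k\ge\frac{|k|}\ell\ge\frac1{e\ell\,|1-\alpha\zeta|}. \tag{24}$$

With hats for Fourier series and normalized measure on the circle, Parseval's identity gives $u^{\mathsf T}G_0u=\int\operatorname{Re}k\,|\hat u|^2$. Using (24) and $0\le k_j\le1$, we obtain

$$(2e\ell)^{-1}I\preceq G_0\preceq TI,\qquad |u^{\mathsf T}K_0v|\le\ell\,(u^{\mathsf T}G_0u)^{1/2}(v^{\mathsf T}G_0v)^{1/2}. \tag{25}$$

Extend $\mathbf 1$ to a sequence $\psi$ on the integers that decreases linearly to zero over $T$ places on each side. The Cauchy–Schwarz inequality gives

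$$\int|1-\alpha\zeta|\,|\hat\psi|^2\le\sqrt{3T}\,\big(\sqrt{2/T}+\sqrt{3/T}\big)\le6 .$$

By Cauchy–Schwarz again and (24),

$$(\mathbf 1^{\mathsf T}u)^2\le u^{\mathsf T}G_0u\int\frac{|\hat\psi|^2}{\operatorname{Re}k}\le17\ell\,u^{\mathsf T}G_0u. \tag{26}$$

In particular, $\Pi G_0\Pi\preceq17\ell G_0$. Hence the matrix

$$G_1=\Pi G_0\Pi+(I-\Pi)G_0(I-\Pi)$$

satisfies $G_0/2\preceq G_1\preceq52\ell G_0$.

Set $G=hG_1/(52\ell)$. These bounds and (25) give (i). The matrix $G_1$ inherits the eigenvalue bounds in (25), which gives (ii). Finally, $\mathbf 1$ is an eigenvector of $G$ with eigenvalue $\lambda=h\mathbf 1^{\mathsf T}G_0\mathbf 1/(52\ell T)$. Taking $u=\mathbf 1$ in (26) gives (iii). □

Let $\mathcal E=(\mathbb R^n)^T$, with matrices of order $T$ acting on the block index. We apply Section 2 to

$$\varphi(\xi)=\sum_{t=1}^Tf\big((G^{1/2}\xi)_t\big).$$

This function is convex–concave with respect to the blockwise action of $J$. Its gradient has Lipschitz constant at most $\|G\|\le e^m$.

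A point of $\mathcal G$ is now a trajectory $x=(x_1,\dots,x_T)$ together with its gradients, scaled as

$$\big(G^{-1/2}x,\ G^{1/2}(\nabla f(x_t))_t\big).$$

The two scalings cancel in $Q$. We write $[u,g]$ for the scaled pair formed from the constant sequences $u$ and $g$. Then

$$\|[u,g]\|^2=T\big(\|u\|^2/\lambda+\lambda\|g\|^2\big). \tag{27}$$

Since $G$ commutes with $\Pi$, averaging over $t$ is the orthogonal projection onto these constant pairs.

**Lemma 3.2.** Let $\theta,s$ be as in Lemma 2.3, and let $h\le c/M(\theta)$. For any $A\in\mathcal G$ and any target $Z\ne A$, a planar step can be computed with $T(m/\theta)^{O(1)}$ evaluations of $\nabla f$.

**Proof.** Put $(\tilde d,\tilde y)=G^{1/2}(d,y)$ and $(\tilde p,\tilde q)=G^{-1/2}(p,q)$. The block $(\tilde p_t,\tilde q_t)$ is given by (8), applied to $f$ with input $(\tilde d_t,\tilde y_t)$. It depends on no other unknown block, and it costs $2M$ gradients. Since $w_k\le1/\theta\le M$, it is a $CM$-Lipschitz function of its input.

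Without residuals, (17) reads

$$(\tilde d,\tilde y)=hK_0(-\tilde q,\tilde p)+\text{a known vector}.$$

Once the blocks before $t$ are fixed, the $t$th equation becomes

$$(\tilde d_t,\tilde y_t)=h(-\tilde q_t,\tilde p_t)+\text{a known vector}.$$

The right-hand side is a contraction with factor at most $1/2$. For $t=1,\dots,T$ in turn, iterate it from zero until its residual is at most

$$\epsilon_0=\theta\|b\|\big/\big(\sqrt T\,\|G^{-1/2}\|\big).$$

Later blocks do not alter this residual, so the resulting $d,y$ satisfy (17).

By Lemma 2.3, every accepted block has norm at most $Cm^2\|G^{1/2}\|\|b\|$. The residual at zero is at most $3/2$ times the norm of that block, plus $\epsilon_0$. By Lemma 3.1(ii), each block therefore needed $O(\log(Tm/\theta))$ iterations. Since $\log T\le m$, the claim follows. □

## 4. Nearly Optimal Method Based on the Planar Step

We call $(u,g)\in\mathbb R^n\times\mathbb R^n$ an *$(R,\eta)$-estimate* if some point $x^\circ$ satisfies

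$$\|x^\circ-u\|\le R,\qquad \|\nabla f(x^\circ)-g\|\le\eta .$$

If a stationary point lies within distance $R$ of $x_0$, then $(x_0,0)$ is such an estimate for every $\eta>0$. The planar trajectory method PTM of Table 2 repeatedly halves $R$ while changing $g$ only slightly.

Given $\ell\ge2$, set $m=104\ell^2$ and $\delta_1=\delta_0^2/(2700\ell^2)$. Let $h=c/M(\theta)$, where $\theta$ is the value used by DESCEND with tolerance $\delta_1$. This is the smallest $\theta$ used anywhere, so Lemma 3.2 applies to every planar step. These parameters depend only on $\ell$, and $1/h\le\ell^{O(1)}$. The values of $\ell$ and $\eta$ are fixed in the proof of Theorem 4.1.

**Table 2.** Algorithm PTM.

---

**Step 0.** Data: $x_0,R,\ell,\eta$. Set $u=x_0$, $g=0$.

**Step 1.** If $R\le\eta$, return $u$. Otherwise, set

$$T=\lceil R/(h\eta)\rceil,\qquad \varrho=30\ell\sqrt{TR\eta}/\delta_0 .$$

Form the matrices of Lemma 3.1. Set $Z=[u,g]$ and $A=[u,\nabla f(u)]$.

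**Step 2.** While $\|A-Z\|>\varrho$, replace $A$ by IMPROVE$(A,Z)$.

**Step 3.** Set $Z=\Pi A$, and then replace $A$ by DESCEND$(A,Z,\delta_1)$. If $\|\Pi A-Z\|^2>\delta_1\varrho^2$, repeat Step 3.

**Step 4.** Define the new $(u,g)$ by $[u,g]=\Pi A$. Replace $R$ by $R/2$ and go to Step 1.

---

**Lemma 4.1.** Suppose that, at Step 1, $(u,g)$ is an $(R,\eta)$-estimate, $R>\eta$, and $\log T\le\ell$. Then Steps 1–4 use $(R/\eta)\ell^{O(1)}$ gradients. They produce an $(R/2,\eta)$-estimate $(u',g')$ with

$$\|g'-g\|\le\Lambda\eta,$$

where $\Lambda=\ell^{O(1)}$ depends only on $\ell$.

**Proof.** Since $R/\eta\le hT\le2R/\eta$, Lemma 3.1 gives

$$R/(884\ell^2\eta)\le\lambda\le2R/\eta. \tag{28}$$

*Step 2.* Let $U=[x^\circ,\nabla f(x^\circ)]\in\mathcal G$. By (27) and (28),

$$\|U-Z\|^2\le900\ell^2TR\eta=\delta_0^2\varrho^2 .$$

Thus Theorem 2.1 applies throughout Step 2. Initially, $\|\nabla f(u)-g\|\le2R$, so $\|A-Z\|\le T\varrho$. Step 2 therefore ends after $\ell^{O(1)}$ planar steps.

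*Step 3.* On entry, $\|A-\Pi A\|\le\varrho$. By (20) and Pythagoras' theorem, each pass lowers $\|A-\Pi A\|^2$ by at least the squared displacement of $\Pi A$. Hence there are at most $1+1/\delta_1$ passes, and each moves $\Pi A$ by at most $\varrho$. Lemma 3.2 now gives the stated cost. Moreover,

$$\|[u',g']-[u,g]\|\le(2+1/\delta_1)\varrho .$$

Together with (27) and (28), this gives the bound on $\|g'-g\|$.

*Step 4.* Let $x_1,\dots,x_T$ be the final trajectory. The pair $A-\Pi A$ has mean zero, so it is $B$-orthogonal to every constant pair. With $Z$ denoting the last target in Step 3,

$$\sum_{t=1}^T\langle\nabla f(x_t)-g',J(x_t-u')\rangle=Q(A-Z)-Q(\Pi A-Z)\le\tfrac32\delta_1\varrho^2=\tfrac12TR\eta. \tag{29}$$

We conclude with an averaging argument familiar from enlargements of monotone operators (Ref. 18). Minty's theorem (Ref. 19) states that $I+\mathcal M$ is onto whenever $\mathcal M:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. By (4), it applies to $\mathcal M=\tau J(\nabla f-g')$, where $\tau=R/(2\eta)$. Hence some $x'$ satisfies

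$$x'+\tau J(\nabla f(x')-g')=u' .$$

Average the inequalities $\langle\nabla f(x_t)-\nabla f(x'),J(x_t-x')\rangle\ge0$ over $t$, and use (29). We obtain

$$0\le R\eta/2+\langle g'-\nabla f(x'),J(u'-x')\rangle=R\eta/2-\tau\|\nabla f(x')-g'\|^2 .$$

Thus $\|\nabla f(x')-g'\|\le\eta$ and $\|x'-u'\|\le\tau\eta=R/2$. The algorithm never needs to compute $x'$. □

**Theorem 4.1.** There are absolute constants $C_1,C_2$ with the following property. Let $f$ satisfy Assumption A, and suppose that it has a stationary point within distance $R$ of $x_0$. Given $x_0,L,R$, and $0<\varepsilon\le LR$, Algorithm PTM, applied to $f/L$ with the parameters chosen below, returns a point $u$ with $\|\nabla f(u)\|\le\varepsilon$ after at most

$$C_1\,\frac{LR}{\varepsilon}\,\log^{C_2}\!\Big(\frac{3LR}{\varepsilon}\Big)$$

evaluations of $\nabla f$. The algorithm is deterministic and does not use the splitting.

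**Proof.** Replacing $f,\varepsilon$ by $f/L,\varepsilon/L$, we may assume $L=1$. Set

$$\ell=\lceil C\log(3R/\varepsilon)\rceil,\qquad \eta=\varepsilon/(2+2\ell\Lambda).$$

Every value of $T$ is at most $2R/(h\eta)\le(R/\varepsilon)\ell^{O(1)}$, with an exponent independent of the constant in the definition of $\ell$. If that constant is large enough, then $\log T\le\ell$ in every cycle.

Lemma 4.1 now applies inductively. There are at most $1+\log_2(R/\eta)\le2\ell$ cycles. At termination, $(u,g)$ is an $(\eta,\eta)$-estimate and $\|g\|\le2\ell\Lambda\eta$. Hence

$$\|\nabla f(u)\|\le2\eta+\|g\|\le\varepsilon .$$

The radii decrease geometrically, so the total cost is $(R/\eta)\ell^{O(1)}=(R/\varepsilon)\ell^{O(1)}$. □

The exponent of $LR/\varepsilon$ cannot be lowered. Nemirovsky (Ref. 6) considers the systems (1) with $H$ symmetric, $\|H\|\le L$, and a solution of norm at most $R$. For $\varepsilon\le cLR$ and sufficiently high dimension, every deterministic method needs $\Omega(LR/\varepsilon)$ products in the worst case to reach residual $\varepsilon$. The corresponding quadratic functions satisfy the hypotheses of Theorem 4.1.

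Restarting gives a linear rate under an error bound, which allows nonisolated stationary points.

**Corollary 4.1.** Let $f$ satisfy Assumption A and have a nonempty set $\mathcal X^*$ of stationary points. Suppose that, for a known $\mu\in(0,L]$,

$$\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,\mathcal X^*)\qquad\text{for all }x. \tag{30}$$

Put $\kappa=L/\mu$. For $0<\varepsilon\le1/2$, a point with $\|\nabla f(x)\|\le\varepsilon\|\nabla f(x_0)\|$ can be found deterministically, without the splitting, in

$$O\big(\kappa\log^{C_2}(6\kappa)\log(1/\varepsilon)\big)$$

gradient evaluations.

**Proof.** At the current point $x$, apply Theorem 4.1 with radius $\|\nabla f(x)\|/\mu$ and tolerance $\|\nabla f(x)\|/2$. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times, stopping early if the gradient vanishes. □

By Hadamard's global inverse theorem, (30) holds if $f\in\mathcal C^2$ and all its Hessian eigenvalues have modulus at least $\mu$. This is the global form of the nonsingularity hypothesis of Ref. 2. For symmetric linear systems, $\Omega(\kappa\log(1/\varepsilon))$ products are necessary even with randomization (Ref. 20). Thus Corollary 4.1 is also optimal up to a power of $\log\kappa$.

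## 5. Conclusions

For smooth convex–concave functions with a fixed orthogonal splitting, not knowing the splitting raises the worst-case number of gradient evaluations by at most a polylogarithmic factor. In this sense, the rate of Krylov methods on indefinite systems extends to nonlinear problems, including singular ones.

Algorithm PTM is not proposed as a practical solver, and we report no numerical experiments. We have not optimized $C_2$, and our parameter choices put it in the thousands. The algorithm also stores $O(T)$ vectors and matrices of order $T$, whereas the planar conjugate gradient method stores a fixed number of vectors. We do not know whether the logarithmic factors can be removed, or whether the same rate is possible with short recurrences.
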